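\documentclass{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\loglike}{\mathcal{L}}
\newcommand{\deep}{\mathcal{D}}

\begin{document}
\begin{frontmatter}

\title{A short proof that maximum likelihood on concatenated alignments can be positively misleading}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Different genes can have different genealogies, yet a species tree is often estimated by joining their alignments end to end and fitting a single tree by maximum likelihood. Roch and Steel proved that this estimator is statistically inconsistent under the multispecies coalescent with the symmetric $r$-state substitution model. In this note we give a short, self-contained proof of their theorem. The two six-taxon trees being compared have different parsimony scores on just two splits, and the first merger in the coalescent decides which of these splits has the greater expected length. No sampling formula, infinite-alleles approximation or enumeration of site patterns is needed. A single species tree serves for every $r$ and every sufficiently small substitution rate.
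\end{abstract}

\begin{keyword}
Species tree estimation, multispecies coalescent, concatenation, maximum likelihood, parsimony
\end{keyword}

\end{frontmatter}

\section{Introduction}

A genomic data set typically contains alignments of many genes from the same species. Two layers of randomness separate these data from the {\em species tree} that one wishes to recover. Each gene has its own {\em gene tree}, which can disagree with the species tree because of incomplete lineage sorting; the standard model for this is the {\em multispecies coalescent} \citep{ran03}. The sequences then evolve along the gene tree by random substitutions. When speciation events are close together the first layer matters a great deal, and even the most probable gene tree topology can be the wrong one \citep{deg06}.

The {\em concatenation} approach ignores the first layer. It pools the sites of all genes and fits one tree to them, usually by maximum likelihood (ML). Simulations by \citet{kub07} indicated that adding genes need not bring this estimate to the true tree, and \citet{roc15} proved that it need not. They took a six-taxon caterpillar species tree with very short edges and showed that, at a low substitution rate, a tree with three cherries fits the data better. Their proof approximates likelihood by parsimony, using bounds of \citet{tuf97}. It then passes from the multispecies coalescent to a single population, and from the $r$-state model to the infinite-alleles model. Finally it evaluates the two expected parsimony scores by combining Ewens' sampling formula with a count of the binary patterns of each score.

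Later work has clarified the part played by parsimony. \citet{men18} explained the behaviour of concatenation on four taxa through the expected lengths of gene tree branches. \citet{ric24} gave a general method for computing these lengths, and used it to determine where concatenated parsimony fails under the infinite-sites model; for nearly star-like species trees they use a formula of \citet{fu95} and continuity. In another direction, \citet{roc19} proved that fully partitioned likelihood is inconsistent for genes of bounded length. These results concern estimators other than the one studied here.

Our purpose is to prove the theorem of Roch and Steel from the definitions, with almost no calculation. The choice of example and the route through parsimony are theirs, and the use of expected branch lengths follows Mendes and Hahn and Rickert et al. The saving comes from never evaluating either score. Their {\em difference} involves only two splits, and its sign can be read off from the first coalescence event. In addition, we arrange the likelihood comparison so that it needs just one inequality for each of two sample means. The rest is a first-order Poisson estimate and Chebyshev's inequality.

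\section{Definitions and main result}

The setting has three ingredients.

\begin{itemize}
\item A rooted binary species tree $T$, with parameters $L$ giving the duration and the population size of each branch. One lineage is sampled from each species. Going back in time, each pair of lineages in the same population merges at a rate inversely proportional to its size, until one lineage remains. This produces a gene tree with branch lengths.

\item Independent alignments $A_1,\dots,A_g$, each with $\ell$ sites and its own gene tree. Given the gene tree, the sites are i.i.d.\ under the symmetric $r$-state model, where $r\ge2$. That is, the root state is uniform, substitutions occur along the edges as a Poisson process of rate $\theta$, and each substitution replaces the current state by a uniformly chosen different one. The states of a site at the leaves form its {\em character} $\chi$.

\item The ML trees of the concatenation $A_1\cdots A_g$. These maximize, over topologies and branch lengths in $[0,\infty]$, the likelihood computed as if all $g\ell$ sites were i.i.d.\ on one tree under the symmetric $r$-state model.
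\end{itemize}

Write $P(T,L,r,g,\ell,\theta)$ for the probability that some ML tree has the unrooted topology of $T$.

\begin{theorem}
\label{main}
There is a six-taxon species tree $(T,L)$ with the following property. For every $r\ge2$ and every sufficiently small $\theta>0$, there is a constant $C$ such that
\[
P(T,L,r,g,\ell,\theta)\le C/g\qquad\text{for all } g,\ell\ge1 .
\]
In particular, for any $\delta>0$ this probability is at most $\delta$ for all $g\ge C/\delta$ and all sequence length functions $\ell=\ell(g)$.
\end{theorem}

The last sentence is Theorem 1 of \citet{roc15}. In their proof the branch lengths are chosen after $\theta$; here they are fixed in advance.

\section{The idea and a key preliminary result}

When substitutions are rare, each one that a tree must invoke costs about $\log(1/\theta)$ in log-likelihood, so ML favours a tree that needs fewer of them. Moreover, nearly every variable site carries a single substitution, and so displays a split of its gene tree. We therefore want a wrong tree that explains a random gene tree split with fewer changes, on average, than the true tree does. This section provides one, and Section~\ref{sec:proof} makes the two preceding statements precise.

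Let $Y$ and $Z$ be the unrooted trees in Fig.~\ref{fig}. For $T$ take any rooted version of $Z$, with positive branch durations, all leaves at time $0$, and the root at time $\beta\le10^{-5}$. Give all populations the same size, and choose the unit of time so that two lineages in one population merge at rate $1$.

\begin{figure}[htb]
\centering
\setlength{\unitlength}{1pt}
\begin{picture}(290,82)(0,-12)
\put(25,20){\line(1,0){70}}
\put(25,20){\line(-1,1){15}}
\put(25,20){\line(-1,-1){15}}
\put(95,20){\line(1,1){15}}
\put(95,20){\line(1,-1){15}}
\put(60,20){\line(0,1){20}}
\put(60,40){\line(-1,1){15}}
\put(60,40){\line(1,1){15}}
\put(2,34){1}\put(2,0){2}
\put(39,58){3}\put(76,58){4}
\put(113,34){5}\put(113,0){6}
\put(56,-10){$Y$}
\put(185,20){\line(1,0){75}}
\put(185,20){\line(-1,1){15}}
\put(185,20){\line(-1,-1){15}}
\put(260,20){\line(1,1){15}}
\put(260,20){\line(1,-1){15}}
\put(210,20){\line(0,1){25}}
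\put(235,20){\line(0,1){25}}
\put(162,34){1}\put(162,0){2}
\put(207,49){3}\put(232,49){4}
\put(278,34){5}\put(278,0){6}
\put(219,-10){$Z$}
\end{picture}
\caption{Both trees have the cherries $\{1,2\}$ and $\{5,6\}$. The remaining interior edge induces the split $34|1256$ in $Y$ and the split $123|456$ in $Z$.}
\label{fig}
\end{figure}

An {\em extension} of a character $\chi$ on a tree $W$ assigns states to the interior vertices, and a {\em change} is an edge whose ends have different states. The {\em parsimony score} $s_W(\chi)$ is the least number of changes in an extension. A character with exactly two states induces a {\em split} $\sigma$, that is, a partition of the leaves into two nonempty sets. Its score depends only on $\sigma$ and is written $s_W(\sigma)$.

For the random gene tree, let $\lambda_\sigma$ be the total length of the edges whose removal separates the leaves according to $\sigma$, and let $H=\sum_\sigma\lambda_\sigma$ be the length of the whole tree. There are never more than six lineages. Whatever happens below the root of $T$, they reach their common ancestor after at most five further exponential waiting times, each of mean at most $1$. Hence
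\begin{equation}
\label{length}
\E[H\mid\text{history below the root}]\le 6(\beta+5)\le36,\qquad \E[H^2]<\infty .
\end{equation}
For $W\in\{Y,Z\}$ put
\[
c_W=\sum_\sigma s_W(\sigma)\,\E[\lambda_\sigma].
\]

\begin{proposition}
\label{key}
$c_Z>c_Y$.
\end{proposition}

\noindent{\em Proof:}
We first show that
\begin{equation}
\label{two}
c_Z-c_Y=\E[\lambda_{34|1256}-\lambda_{123|456}],
\end{equation}
by the usual reduction of cherries \citep{fit71}. Consider a character with two states. Its extensions may be restricted to those two states, since replacing all other states by one of them creates no new change.

If leaves $1$ and $2$ disagree, their cherry costs exactly one change whichever state its interior vertex takes, so that vertex may copy its third neighbour. The score is then one more than the score on the tree with $1$ and $2$ deleted. That tree is $34|56$ for both $Y$ and $Z$, so the two scores are equal. The same holds if $5$ and $6$ disagree, the remaining tree being $12|34$.

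Otherwise, it is optimal to give the interior vertex of each of these cherries the state of its leaves. The cherries then act as single leaves $x$ and $y$, and $Y$ and $Z$ become the quartet trees $34|xy$ and $x3|4y$. On a quartet tree a split has score $1$, unless it is a two-against-two split different from that of the tree, when it has score $2$. So $s_Z-s_Y$ equals $1$ on $34|1256$, equals $-1$ on $123|456$, and vanishes on all other splits. This proves \eqref{two}.

Now let $\deep$ be the event that no merger occurs below the root of $T$. The total merger rate is at most $15$, so $\P[\deep^c]\le15\beta$. Given $\deep$, the first merger joins a uniformly chosen one of the $15$ pairs, and an independent coalescent on five lineages follows. The time before this merger contributes only to pendant edges, and so to neither split in \eqref{two}. In the five-lineage coalescent, let $u$ be the expected length of a specified split with sides of sizes $2$ and $3$, and let $v$ be that of a specified split with sides of sizes $1$ and $4$. By symmetry only the sizes matter. Also $v\ge1/10$, since $1/10$ is the mean time to the next merger.

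If the first pair to merge has a member on each side of one of our two splits, no edge can induce that split. Otherwise the split becomes a split of the five lineages:
\begin{itemize}
\item for $123|456$ there are $3+3=6$ such pairs, and each leaves sides of sizes $2$ and $3$;
\item for $34|1256$ the six pairs within $\{1,2,5,6\}$ do the same, and a seventh pair, $\{3,4\}$, leaves sides of sizes $1$ and $4$.
\end{itemize}
Therefore
\[
\E[\lambda_{34|1256}-\lambda_{123|456}\mid\deep]=\frac{6u+v}{15}-\frac{6u}{15}\ge\frac1{150}.
\]
On $\deep^c$ the difference is at least $-H$. By \eqref{length} and \eqref{two},
\[
c_Z-c_Y\ge\frac{1-15\beta}{150}-15\beta\cdot36>0 .
\]
\hfill$\Box$

\section{Proof of Theorem~\ref{main}}
\label{sec:proof}

Fix $r\ge2$, and use Proposition~\ref{key} to fix numbers $a$ and $b$ with
\[
0\le c_Y<a<b<c_Z .
\]
Let $S_W$ be the average of $s_W(\chi)$ over the sites of the concatenated alignment. Both $Y$ and $Z$ have nine edges and four interior vertices; in particular all scores lie in $[0,9]$.

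The first claim is deterministic. The bounds on individual characters in its proof go back to \citet{tuf97}.

\begin{claim}[From parsimony to likelihood]
\label{like}
For all sufficiently small $\theta$, depending only on $a$, $b$ and $r$, an alignment with $S_Y\le a\theta$ and $S_Z\ge b\theta$ has no ML tree of topology $Z$.
\end{claim}

\noindent{\em Proof:}
Along an edge $e$ of a fitted tree, the state turns into each particular other state with a probability $q_e$, which increases from $0$ to $1/r$ as the length of $e$ goes from $0$ to $\infty$. The probability $p(\chi)$ of a character satisfies
\[
r\,p(\chi)=\sum_{\text{extensions}}\ \prod_{e\text{ a change}}q_e\prod_{e\text{ not a change}}\bigl(1-(r-1)q_e\bigr).
\]
ML maximizes the average $\loglike$ of $\log(r\,p(\chi))$ over the sites. Assume that $\theta<1/r$ and $a\theta\le1/2$.

On $Y$, set every $q_e$ equal to $\theta$. One most parsimonious extension already gives $r\,p(\chi)\ge\theta^{s_Y(\chi)}(1-r\theta)^9$, so
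\begin{equation}
\label{lower}
\loglike_Y\ge a\theta\log\theta+9\log(1-r\theta).
\end{equation}

On $Z$, take arbitrary branch lengths and let $m=\max_e q_e$. We may assume $m>0$, for otherwise the likelihood is zero, as $S_Z>0$. Every character has $r^4$ extensions, so $r\,p(\chi)\le r^4m^{s_Z(\chi)}$. For a constant character, $r\,p(\chi)$ is the probability that all leaves agree. Two leaves on opposite sides of an edge with $q_e=m$ disagree with probability at least $m$, because the path between them is at least as long as $e$. So for a constant character $r\,p(\chi)\le1-m\le e^{-m}$. The proportion of non-constant sites is at most $S_Y\le a\theta\le1/2$. Hence
\begin{equation}
\label{upper}
\loglike_Z\le4a\theta\log r+b\theta\log m-\frac m2\le4a\theta\log r+b\theta\log(2b\theta),
\end{equation}
where the last step is $\log z\le z$ with $z=m/(2b\theta)$.

Subtracting \eqref{upper} from \eqref{lower} gives
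\[
\loglike_Y-\loglike_Z\ge(b-a)\,\theta\log(1/\theta)-O(\theta),
\]
with an implied constant that depends only on $a$, $b$ and $r$. For small $\theta$ this is positive, whatever the branch lengths on $Z$.
\hfill$\Box$

\begin{claim}[Expected score of a site]
\label{mean}
For $W\in\{Y,Z\}$, the expected score $\mu_W=\E[s_W(\chi)]$ of a site satisfies $\mu_W=c_W\theta+O(\theta^2)$.
\end{claim}

\noindent{\em Proof:}
Given the gene tree $G$, the number of substitutions at the site is Poisson with mean $\theta H$. If there are none, the score is $0$. With probability $\theta\lambda_\sigma e^{-\theta H}$ there is exactly one and it induces the split $\sigma$. The probability of two or more is at most $\theta^2H^2/2$. Since $0\le1-e^{-\theta H}\le\theta H$ and scores lie in $[0,9]$,
\[
-9\theta^2H^2\le\E[s_W(\chi)\mid G]-\theta\sum_\sigma s_W(\sigma)\lambda_\sigma\le\tfrac92\,\theta^2H^2 .
\]
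Take expectations and use \eqref{length}.
\hfill$\Box$

\medskip
To finish, take any $\theta$ small enough that Claim~\ref{like} applies and that, by Claim~\ref{mean}, $\mu_Y<a\theta$ and $\mu_Z>b\theta$. The average scores of the $g$ individual alignments on $W$ are independent, lie in $[0,9]$, and have mean $\mu_W$. Their average $S_W$ therefore has variance at most $81/g$, for every $\ell$. By Claim~\ref{like} and Chebyshev's inequality,
\begin{align*}
P(T,L,r,g,\ell,\theta)&\le\P[S_Y>a\theta]+\P[S_Z<b\theta]\\
&\le\frac{81}{g}\left(\frac1{(a\theta-\mu_Y)^2}+\frac1{(\mu_Z-b\theta)^2}\right).
\end{align*}
The factor in parentheses depends on neither $g$ nor $\ell$, which proves Theorem~\ref{main}.
\hfill$\Box$

\section{Concluding comments}

The example obeys a molecular clock and has equal population sizes, so the failure is due to incomplete lineage sorting alone. We have not tried to optimize the bound on $\beta$; \citet{ric24} show that concatenated parsimony fails on a region that includes biologically realistic branch lengths. Using Hoeffding's inequality in place of Chebyshev's in the last step gives a bound exponentially small in $g$, as in \citet{roc15}.

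\end{document}
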